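# ON THE GAP BETWEEN THE GUIGNARD CONSTRAINT QUALIFICATION AND MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mathematical programs with equilibrium constraints (MPECs), the Guignard constraint qualification (GCQ) is usually derived from linear independence assumptions. We ask how much linear independence it forces in return. For an arbitrary MPEC satisfying GCQ, we prove that the linear dependencies among the active gradients are spanned by those whose coefficients never have opposite signs on a nonsingular degenerate pair. We also show that GCQ and a Clarke-type Mangasarian-Fromovitz condition together imply MPEC-MFCQ. If no ordinary inequality is active, the two together are equivalent to MPEC-LICQ. The rank condition of Pang and Fukushima turns out to be necessary for GCQ when the lower level is a KKT system with a positive definiteness property and a multiplier of maximal support, and the upper level constrains only the parameter. Finally, under directional linear independence on a nontrivial MPEC-linearized cone, GCQ holds exactly when all branches have the same activity patterns.

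**Key Words.** Mathematical programs with equilibrium constraints, Guignard constraint qualification, MPEC-LICQ, strong stationarity, strong regularity, moment-angle manifolds

## 1 Introduction

We study the mathematical program with equilibrium constraints, or MPEC,

$$
\begin{aligned}\min\quad & f(z)\\ \text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\ & G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,\end{aligned}\tag{1}
$$

where all functions are continuously differentiable on $\mathbb R^n$, and $G$ and $H$ have $l$ components.

The Guignard constraint qualification (GCQ) has a special role for (1). By Gould and Tolle [8], it holds exactly when the KKT conditions, that is, strong stationarity [16], are necessary for optimality whatever the objective. Flegel and Kanzow [4] proved that MPEC-LICQ implies GCQ. Building on Pang and Fukushima [13], they also derived GCQ from an Abadie-type condition combined with either partial MPEC-LICQ [19] or a weaker rank assumption called (A2).

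The later results known to us point in the same direction. Sufficient conditions of surjectivity type are given in [2, 7, 9], and the approach of [4] has recently been carried over to block vanishing constraints [12]. A current overview of the implications among MPEC constraint qualifications is found in [11].

We ask the converse question: *what does GCQ say about the linear dependencies among the active gradients?* For a standard nonlinear program it says nothing, since affine constraints satisfy GCQ however dependent they are. For an MPEC it says a good deal. We are not aware of earlier converses of the kind proved here.

After some preparation in Section 2, we show in Section 3 that GCQ imposes a sign condition on a spanning set of dependencies (Theorem 3.2). This needs no further assumption on (1). We also show that, if no component of $g$ is active, MPEC-LICQ is precisely the conjunction of GCQ and a Clarke-type Mangasarian-Fromovitz condition (Theorem 3.4).

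Section 4 treats lower level problems whose parameter is the only variable constrained by the upper level. For KKT systems with a positive definiteness property, we prove that (A2) is necessary for GCQ at every multiplier of maximal support, with no constraint qualification on the lower level. For strongly regular lower levels, even partial MPEC-LICQ is necessary.

Section 5 describes what remains of the gap when MPEC-LICQ fails in an isolated way. If no component of $g$ is active, GCQ can then hold only if the tangent cone is, up to a linear factor, the cone over a real moment-angle manifold.

We use the notation of [4]. A feasible point $z^*$ is fixed throughout, and all gradients and cones are taken at $z^*$. We set $\mathcal I_g:=\{i\mid g_i(z^*)=0\}$ and

$$
\alpha:=\{i\mid G_i(z^*)=0<H_i(z^*)\},\quad \beta:=\{i\mid G_i(z^*)=0=H_i(z^*)\},\quad \gamma:=\{i\mid G_i(z^*)>0=H_i(z^*)\}.
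$$

The set of partitions $(\beta_1,\beta_2)$ of the degenerate set $\beta$ is $\mathcal P(\beta)$. The dual of a cone $\mathcal C$ is $\mathcal C^*:=\{v\mid v^Ts\ge0\ \forall s\in\mathcal C\}$. We write $e_a$ for a unit vector and identify an extreme ray with any of its generators. Standard facts on faces of polyhedra are taken from [20].

## 2 Dependencies and Extreme Rays

Let $\mathcal T$ be the tangent cone of the feasible set. Put $N:=|\mathcal I_g|+2|\beta|$ and

$$
\begin{aligned}
\mathcal E&:=\{d\mid \nabla h^Td=0,\ \nabla G_\alpha^Td=0,\ \nabla H_\gamma^Td=0\},\\
\sigma(d)&:=(-\nabla g_{\mathcal I_g}^Td,\ \nabla G_\beta^Td,\ \nabla H_\beta^Td)\in\mathbb R^N .
\end{aligned}
$$

The two coordinates of $\mathbb R^N$ belonging to the same $i\in\beta$ are called *partners*. A vector $s\ge 0$ is *complementary* if no two partners are both positive in it. The linearized and MPEC-linearized cones are

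$$
\mathcal T^{lin}=\{d\in\mathcal E\mid\sigma(d)\ge0\},\qquad \mathcal T^{lin}_{\rm MPEC}=\{d\in\mathcal T^{lin}\mid \sigma(d)\text{ is complementary}\}.
$$

We always have $\mathcal T\subseteq\mathcal T^{lin}_{\rm MPEC}\subseteq\mathcal T^{lin}$. The cone $\operatorname{conv}\mathcal T^{lin}_{\rm MPEC}$ is finitely generated and hence closed.

GCQ is the equality $\overline{\operatorname{conv}}\,\mathcal T=\mathcal T^{lin}$, and MPEC-GCQ [5] is the equality $\overline{\operatorname{conv}}\,\mathcal T=\operatorname{conv}\mathcal T^{lin}_{\rm MPEC}$. Hence GCQ holds if and only if MPEC-GCQ holds and

$$
\operatorname{conv}\mathcal T^{lin}_{\rm MPEC}=\mathcal T^{lin}.\tag{2}
$$

For affine $g,h,G,H$ we have $\mathcal T=\mathcal T^{lin}_{\rm MPEC}$, so GCQ reduces to (2).

To analyse (2), we introduce the subspace $\mathcal W:=\sigma(\mathcal E)$ and the pointed cone $\mathcal K:=\mathcal W\cap\mathbb R^N_+$. The following observation is elementary.

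**Lemma 2.1** *Equality (2) holds if and only if every extreme ray of $\mathcal K$ is complementary.*

**Proof.** Under (2), an extreme ray $r$ is a sum of complementary elements of $\mathcal K$. These are multiples of $r$, so $r$ is complementary.

Conversely, let all extreme rays be complementary and let $d\in\mathcal T^{lin}$. Then $\sigma(d)=\sum_j\sigma(d^j)$ with $d^j\in\mathcal T^{lin}_{\rm MPEC}$. The remainder $d-\sum_jd^j$ lies in $\mathcal E\cap\ker\sigma\subseteq\mathcal T^{lin}_{\rm MPEC}$. □

A *dependency* is a vector $u=(u^g,u^h,u^G,u^H)$ such that

$$
-\sum_{i\in\mathcal I_g}u_i^g\nabla g_i+\sum_i u_i^h\nabla h_i+\sum_{i\in\alpha\cup\beta}u_i^G\nabla G_i+\sum_{i\in\gamma\cup\beta}u_i^H\nabla H_i=0.\tag{3}
$$

Let $\mathcal U$ be the space of dependencies. A linear form vanishes on $\mathcal E$ exactly if it is a combination of the forms defining $\mathcal E$. Therefore

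$$
\mathcal W^\perp=\{(u^g,u^G_\beta,u^H_\beta)\mid u\in\mathcal U\}.\tag{4}
$$

We use Farkas' lemma in the following form, valid for any subspace $\mathcal V\subseteq\mathbb R^N$ and any index set $I$:

$$
\{s\in\mathcal V\mid s\ge0,\ s_I=0\}^*=\mathcal V^\perp+\{p\mid p_j\ge0\ \ \forall j\notin I\}.\tag{5}
$$

As in [4, 13], a coordinate is *nonsingular* if it does not vanish identically on $\mathcal K$. Let $\beta^{GH}$ be the set of $i\in\beta$ for which both partners are nonsingular. If a coordinate $a$ is singular, then $-e_a\in\mathcal K^*$, and (5) gives $v\in\mathcal W^\perp$ with $v\ge e_a$. Thus

$$
\beta^{GH}\ne\beta\quad\Longrightarrow\quad \exists u\in\mathcal U:\ \ 0\neq(u^G_\beta,u^H_\beta)\ge0.\tag{6}
$$

The familiar rank conditions read as follows in terms of $\mathcal U$.

- *MPEC-LICQ:* $\mathcal U=\{0\}$.
- *MPEC-MFCQ:* the only $u\in\mathcal U$ with $u^g\ge0$ is $u=0$.
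- *Partial MPEC-LICQ:* $u^G_\beta=u^H_\beta=0$ for all $u\in\mathcal U$.
- *(A2):* $u_i^Gu_i^H=0$ for all $u\in\mathcal U$ and all $i\in\beta^{GH}$.

The last item agrees with the formulation in the final remark of [4, Section 4], because a subspace contained in the union of two hyperplanes lies in one of them.

**Definition 2.2** *A vector $u$ is* concordant *on $\delta\subseteq\beta$ if $u_i^Gu_i^H\ge0$ for all $i\in\delta$.*

This is the sign rule of C-stationarity [16], applied to dependencies. It yields a slight extension of [4, Theorem 4.7].

**Proposition 2.3** *If every dependency is concordant on $\beta^{GH}$, then (2) holds. In particular, (A2) and MPEC-GCQ imply GCQ.*

**Proof.** Suppose that an extreme ray $r$ of $\mathcal K$ is positive in two partners $a,b$. Both are then nonsingular. By (4), the subspace $\{(v_a,v_b)\mid v\in\mathcal W^\perp\}$ contains no vector with entries of opposite signs. It therefore lies in a line $\mathbb R(q,p)$ with $0\ne(q,p)\ge0$.

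It follows that $w:=pe_a-qe_b\in\mathcal W$, and $r\pm\varepsilon w\in\mathcal K$ for small $\varepsilon>0$. Since $r$ is extreme, $w$ is a nonzero multiple of $r$. This contradicts $w_aw_b\le0$, and Lemma 2.1 gives (2). □

## 3 Necessary Conditions for Guignard CQ

We will show that the converse of Proposition 2.3 holds with "every dependency" replaced by "a spanning set of dependencies". The key is a statement about arbitrary subspaces.

**Lemma 3.1** *Let $\mathcal W\subseteq\mathbb R^N$ be a subspace and $\mathcal K=\mathcal W\cap\mathbb R^N_+$. Call $v\in\mathcal W^\perp$* admissible *if, for all nonsingular coordinates $a,b$ with $v_a>0>v_b$, some extreme ray $r$ of $\mathcal K$ has $r_a>0$ and $r_b>0$. Then the admissible vectors span $\mathcal W^\perp$.*

**Proof.** It suffices to find, for each $s^0\notin\mathcal W$, an admissible $v$ with $v^Ts^0=1$. Let $\mathcal V:=\mathcal W+\mathbb Rs^0$, and let $\varphi$ be the linear form on $\mathcal V$ with kernel $\mathcal W$ and $\varphi(s^0)=1$. With $\mathcal C:=\mathcal V\cap\mathbb R^N_+$ we have $\mathcal K=\mathcal C\cap\ker\varphi$.

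Choose a face $\mathcal F$ of $\mathcal C$ that is maximal among the faces on which $\varphi\ge0$. One exists, since $\{0\}$ is such a face. Let $J$ be the set of coordinates that do not vanish identically on $\mathcal F$, so that

$$
\mathcal F=\{s\in\mathcal C\mid s_j=0\ \ \forall j\notin J\}.
$$

A *cover* is a face of $\mathcal C$ having $\mathcal F$ as a facet. We need three properties of covers.

(i) By maximality of $\mathcal F$, the form $\varphi$ takes a negative value on every cover.

(ii) If a linear form vanishes on $\mathcal F$ but not on a cover $\mathcal F'$, it has one strict sign on all of $\mathcal F'\setminus\mathcal F$.

(iii) Every element of $\mathcal C$ is a sum of elements of covers and an element of $\operatorname{span}\mathcal F$. Indeed, modulo $\operatorname{span}\mathcal F$ the cone $\mathcal C$ is pointed, and its extreme rays are the images of the covers.

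We now construct $v$. Applying (5) to $\mathcal F$, we find $v^+\ge0$, supported in $J$, such that $\psi(s):=\varphi(s)-(v^+)^Ts$ vanishes on $\mathcal F$. Since $\psi\le\varphi$ on $\mathcal C$, properties (i) and (ii) give $\psi\le0$ on every cover. By (iii), $\psi\le0$ on $\mathcal C$.

Applying (5) to $\mathcal C$, we find $v^-\ge0$ with $\psi(s)=-(v^-)^Ts$ on $\mathcal V$. As $\psi$ vanishes on $\mathcal F$, we have $v^-_J=0$. The vector $v:=v^+-v^-$ represents $\varphi$ on $\mathcal V$. Hence $v\in\mathcal W^\perp$ and $v^Ts^0=1$.

It remains to show that $v$ is admissible. Let $a,b$ be nonsingular with $v_a>0>v_b$. Then $a\in J$ and $b\notin J$, and

$$
s\in\mathcal F,\ s_a>0\quad\Longrightarrow\quad\varphi(s)=(v^+)^Ts>0.\tag{7}
$$

The coordinate $b$ vanishes on $\mathcal F$ but not on $\mathcal C\supseteq\mathcal K$. By (iii) and (ii), there is a cover $\mathcal F'$ with $s_b>0$ for all $s\in\mathcal F'\setminus\mathcal F$.

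Pick $s^+\in\mathcal F$ with $s^+_a>0$, and use (i) to pick $s^-\in\mathcal F'$ with $\varphi(s^-)<0$. By (7), a combination of $s^+$ and $s^-$ with positive weights lies in $\mathcal F'\cap\ker\varphi$, and its coordinate $a$ is positive. Since $\mathcal F'\cap\ker\varphi$ is a face of $\mathcal K$, it contains an extreme ray $r$ of $\mathcal K$ with $r_a>0$. By (7), $r\notin\mathcal F$, and so $r_b>0$. □

**Theorem 3.2** *If GCQ, or merely (2), holds at a feasible point $z^*$ of the MPEC (1), then $\mathcal U$ is spanned by the dependencies that are concordant on $\beta^{GH}$.*

**Proof.** Consider the surjection $\mathcal U\to\mathcal W^\perp$ given by (4). By Lemma 2.1, an admissible vector cannot have opposite signs in two nonsingular partners. All preimages of admissible vectors are therefore concordant on $\beta^{GH}$. These preimages include the kernel, and by Lemma 3.1 their images span $\mathcal W^\perp$. Hence they span $\mathcal U$. □

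The spanning condition alone is not sufficient for GCQ, as $G(z)=H(z)=-g(z)=z$ at $0\in\mathbb R$ shows. Its use is that any linear property of the concordant dependencies passes to all dependencies.

Our second necessary condition takes the sign of $u^g$ into account.

**Definition 3.3** *We say that* C-MFCQ *holds if the only $u\in\mathcal U$ that has $u^g\ge0$ and is concordant on $\beta$ is $u=0$.*

This is the Mangasarian-Fromovitz condition obtained by writing complementarity as $\min\{G_i,H_i\}=0$ and using Clarke's subdifferential in each component. For pure complementarity systems it is the condition MFC of Jongen, Rückmann and Shikhman [10]. It is strictly weaker than MPEC-MFCQ, as $G(z)=H(z)=z$ at $0\in\mathbb R$ shows.

**Theorem 3.4** *GCQ and C-MFCQ together imply MPEC-MFCQ. If $\mathcal I_g=\emptyset$, then MPEC-LICQ holds if and only if both GCQ and C-MFCQ hold.*

**Proof.** Suppose that C-MFCQ holds and MPEC-MFCQ fails. Among the nonzero $u\in\mathcal U$ with $u^g\ge0$, choose one whose image $v\in\mathcal W^\perp$ has the fewest negative entries. By C-MFCQ there are partners $a,b$ with $v_a>0>v_b$. Put

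$$
I:=\{j\ne b\mid v_j<0\},\qquad \mathcal F:=\{s\in\mathcal K\mid s_I=0\}.
$$

Note that $I$ contains no coordinate belonging to $g$.

If $s_a=0$ on $\mathcal F$, then (5) applied to $-e_a\in\mathcal F^*$ gives $v'\in\mathcal W^\perp$ with $v'_a\ge1$ and $v'_j\ge0$ for all $j\notin I$. A preimage of $v'$ contradicts the choice of $u$.

So the face $\mathcal F$ contains an extreme ray $r$ of $\mathcal K$ with $r_a>0$. From $0=v^Tr\ge v_ar_a+v_br_b$ we get $r_b>0$. By Lemma 2.1, GCQ fails. This proves the first statement.

If $\mathcal I_g=\emptyset$, MPEC-MFCQ coincides with MPEC-LICQ. The latter implies C-MFCQ trivially, and GCQ by [4, Theorem 4.5]. □

The extremal dependencies chosen in Lemma 3.1 and Theorem 3.4 were suggested by Batyrev's primitive relations [1].

## 4 Guignard CQ for Parametric Equilibria

We now suppose that $z$ contains a parameter $x$, and that the upper level constraints

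$$
g(x)\le0,\qquad h^0(x)=0\tag{8}
$$

involve only $x$. First let the remaining constraints be the KKT system of a variational inequality in $y$,

$$
\Phi(x,y)-\nabla_yc(x,y)\mu=0,\qquad c(x,y)\ge0,\quad \mu\ge0,\quad c(x,y)^T\mu=0,\tag{9}
$$

with $\Phi$ once and $c$ twice continuously differentiable. Thus $z=(x,y,\mu)$, $G=c$ and $H=\mu$.

Let $M$ and $A$ be the Jacobians with respect to $y$ of $\Phi-\nabla_yc\,\mu$ and of $c$, respectively. For $u\in\mathcal U$, let $\xi(u)$ be the part of $u^h$ that belongs to the first equation in (9). The rows of $A$ may be dependent, so $\mu^*$ need not be unique. We say that $\mu^*$ has *maximal support* if no $\mu$ solving (9) at $(x^*,y^*)$ has strictly larger support. This is the case for a unique multiplier, and more generally throughout the relative interior of the multiplier set.

**Theorem 4.1** *Let $z^*=(x^*,y^*,\mu^*)$ be feasible for (8), (9).*

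*(a) Let $M$ be positive semidefinite on $\ker A_\alpha$, and let $\beta^{GH}=\beta$. Then GCQ implies $\xi(u)^TM\xi(u)=0$ for all $u\in\mathcal U$.*

*(b) Let $M$ be positive definite on $\ker A_\alpha$, and let $\mu^*$ have maximal support. Then the following are equivalent:*

- *(i) GCQ holds;*
- *(ii) MPEC-GCQ holds, and $\xi(u)=0$ for all $u\in\mathcal U$;*
- *(iii) MPEC-GCQ and (A2) hold.*

**Proof.** Write $\xi=\xi(u)$. The $y$- and $\mu$-components of (3) are

$$
M^T\xi+A_{\alpha\cup\beta}^Tu^G=0,\qquad A_\alpha\xi=0,\qquad u^H=A_{\gamma\cup\beta}\,\xi.\tag{10}
$$

Multiplying the first equation by $\xi^T$ gives

$$
\sum_{i\in\beta}u_i^Gu_i^H=-\xi^TM\xi.\tag{11}
$$

(a) By semidefiniteness, $\mathcal N:=\{\xi\in\ker A_\alpha\mid\xi^TM\xi=0\}$ is a subspace. If $u$ is concordant on $\beta$, then (10) and (11) give $\xi(u)\in\mathcal N$. By Theorem 3.2, the same holds for all $u\in\mathcal U$.

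(b) We first show that $\beta^{GH}=\beta$. Otherwise take $u$ as in (6). By (11), $\xi=0$. By (10), $u^H=0$ and $A^T_{\alpha\cup\beta}u^G=0$, where $0\ne u^G_\beta\ge0$. Extend $u^G$ by zeros on $\gamma$. For small $\varepsilon>0$, the vector $\mu^*+\varepsilon u^G$ is then a multiplier with larger support, a contradiction.

Now (i) implies (ii) by part (a). If (ii) holds, then (10) gives $u^H=0$ for all $u\in\mathcal U$, and (iii) follows. Finally, (iii) implies (i) by Proposition 2.3. □

In the setting of (b), assumption (A2) in [4, Theorem 4.7] therefore cannot be weakened. If the constraint functions are affine, GCQ is decided there by a rank computation.

Part (a) also covers lower levels with nonunique solutions $y$. For instance, let $\Phi=My+Bx$ and $c=y$, with $M$ positive semidefinite and no upper level constraints. Suppose that $y>0$ and $My+Bx>0$ for some $(x,y)$. Here $\xi(u)$ ranges over $\ker B^T$, so GCQ at the origin forces $\operatorname{range}(M+M^T)\subseteq\operatorname{range}B$.

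**Example 4.2** Maximal support cannot be dropped in (b). Take $\Phi=(y_1-x,\ y_2-y_1)$, $c=(y_2,\ -y_2,\ y_1+y_2)$ and $z^*=0$. The matrix $M$ is positive definite, and $\mathcal T^{lin}$ is given by

$$
y_1,\mu_1,\mu_3\ge0,\qquad y_2=0,\qquad\mu_2=y_1+\mu_1+\mu_3,\qquad x=y_1-\mu_3.
$$

Its three extreme rays are complementary, so GCQ holds. However, $3\in\beta^{GH}$, and $\xi=(0,1)$ yields a dependency with $u^G_3=u^H_3=1$. Thus (A2) fails.

We next drop monotonicity. Let $z=(x,y)$, and let the lower level be a square system

$$
h^1(x,y)=0,\qquad G(x,y)\ge0,\quad H(x,y)\ge0,\quad G(x,y)^TH(x,y)=0,\tag{12}
$$

where $y\in\mathbb R^{n_2}$ and $h^1$ has $n_2-l$ components. We assume the following.

**(B1)** For every $t\in[0,1]^\beta$, the $n_2$ vectors $\nabla_yh^1_i$ (all $i$), $\nabla_yG_i$ ($i\in\alpha$), $\nabla_yH_i$ ($i\in\gamma$) and $t_i\nabla_yG_i+(1-t_i)\nabla_yH_i$ ($i\in\beta$) are linearly independent.

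The determinant of these vectors is affine in each $t_i$. Hence (B1) says that it has one strict sign at all vertices of $[0,1]^\beta$. For mixed complementarity problems this is Robinson's strong regularity [3, 15].

**Corollary 4.3** *Let $z^*$ be feasible for (8), (12), and let (B1) hold. Then GCQ holds if and only if MPEC-GCQ and partial MPEC-LICQ hold. If the active gradients in (8) are linearly independent, then GCQ is equivalent to MPEC-LICQ.*

**Proof.** A pair with $u_i^Gu_i^H\ge0$ is a multiple of $(t_i,1-t_i)$ for some $t_i\in[0,1]$. By (B1) and the $y$-component of (3), a dependency that is concordant on $\beta$ thus has zero coefficients on all constraints in (12). In particular, (6) gives $\beta^{GH}=\beta$.

Under GCQ, Theorem 3.2 shows that these coefficients vanish for every dependency. This yields partial MPEC-LICQ. It yields $\mathcal U=\{0\}$ if the active gradients in (8) are independent. The converse implications follow from Proposition 2.3 and [4, Theorem 4.5]. □

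**Remark.** For affine lower levels, (B1) is exactly what makes GCQ and MPEC-LICQ equivalent under every unconstrained parameterization. If (B1) fails, the active $y$-gradients have a concordant dependency $u\ne0$. Starting from the system with $x=x^*$ frozen, add $Bx$ to the vector of active functions, where $\operatorname{range}B=u^\perp$. At $x=0$ we then have $\mathcal U=\mathbb Ru$. So MPEC-LICQ fails, while GCQ holds by Proposition 2.3.

**Remark.** Let $G=y$, $H=y-x_1$ and $g=(x_1-x_2,\,-x_1-x_2)$. At the origin, (B1) and MPEC-MFCQ hold and partial MPEC-LICQ fails, so GCQ fails. For $f=0$ the multiplier is unique, that is, MPEC-SMFCQ holds. The passage from MPEC-SMFCQ to GCQ in the remark after [4, Theorem 4.5] is therefore not valid for a single objective. The reason is that this condition depends on $f$, as pointed out for nonlinear programs in [18].

## 5 Isolated Failure of MPEC-LICQ

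We return to the general program (1), and ask how GCQ can survive when linear independence is restored along every nontrivial linearized feasible direction. The assumption is directional LICQ, cf. [6].

**(B2)** There exists $d\in\mathcal T^{lin}_{\rm MPEC}$ with $\sigma(d)\ne0$. For every such $d$, the gradients in (3) that are orthogonal to $d$ are linearly independent.

For example, (B2) holds if there are more than $n$ active gradients, any $n$ of them are independent, and $\mathcal T^{lin}_{\rm MPEC}\ne\{0\}$.

Write $s=(s^g,s^G,s^H)$. The branch belonging to $\pi=(\beta_1,\beta_2)\in\mathcal P(\beta)$ corresponds to the face

$$
\mathcal K_\pi:=\{s\in\mathcal K\mid s^G_{\beta_1}=0,\ s^H_{\beta_2}=0\}.
$$

The *pattern* of $s$ is the support of $(s^g,s^G+s^H)$. Let $\mathcal S_\pi$ be the set of patterns occurring in $\mathcal K_\pi$.

**Theorem 5.1** *Under (B2), GCQ holds if and only if $\mathcal S_\pi$ is the same for all $\pi\in\mathcal P(\beta)$.*

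**Proof.** Let $d$ be as in (B2). The implicit function theorem gives a curve $z^*+td+o(t)$ on which all active constraints with gradient orthogonal to $d$ vanish. The other active inequalities hold strictly for small $t>0$, so the curve is feasible and $d\in\mathcal T$. Such $d$ are dense in $\mathcal T^{lin}_{\rm MPEC}$. Hence $\mathcal T=\mathcal T^{lin}_{\rm MPEC}$, and GCQ is equivalent to (2).

Put $k:=\dim\mathcal U$. By (B2) the gradients defining $\mathcal E$ are independent, so $\mathcal W=\ker D$ for a $k\times N$ matrix $D$ of rank $k$. Let $R$ be the support of a nonzero complementary element of $\mathcal K$. Again by (B2), no nonzero $v\in\mathcal W^\perp$ vanishes on $R$, so the column submatrix $D_R$ has rank $k$.

The smallest face of $\mathcal K$ containing a point with support $R'$ has dimension $|R'|-\operatorname{rank}D_{R'}$. This has two consequences.

(i) A nonzero complementary element of $\mathcal K$ is extreme if and only if its support has $k+1$ elements.

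(ii) Let $r$ be a complementary extreme ray with support $R$. The two-dimensional faces containing $r$ are exactly the cones $\mathcal F_b:=\{s\in\mathcal K\mid\operatorname{supp}s\subseteq R\cup\{b\}\}$, $b\notin R$. Here we use that $\operatorname{rank}D_R=k$ allows us to perturb $r$ within $\mathcal K$ to a point with support $R\cup\{b\}$.

Assume (2), and let $\pi,\pi'$ differ in one index $i$. Let $r$ be an extreme ray of $\mathcal K_\pi$ with support $R$. If $R$ contains neither partner belonging to $i$, then $r\in\mathcal K_{\pi'}$. Otherwise call these partners $a\in R$ and $b\notin R$. The second extreme ray $r'$ of $\mathcal F_b$ has $r'_b>0$, and it is complementary by Lemma 2.1. By (i), its support is $(R\setminus\{a\})\cup\{b\}$. So $r'\in\mathcal K_{\pi'}$ has the same pattern as $r$.

Every pattern is a union of patterns of extreme rays, so $\mathcal S_\pi\subseteq\mathcal S_{\pi'}$. By symmetry and repetition, all $\mathcal S_\pi$ coincide.

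Conversely, let all $\mathcal S_\pi$ coincide. Let $r$ be a complementary extreme ray with support $R$, and let $r'$ be the second extreme ray of some $\mathcal F_b$. If $b$ has no partner in $R$, then $r'$ is complementary. If $b$ has a partner $a\in R$, the equality of the pattern sets provides an element of $\mathcal K$ with support $(R\setminus\{a\})\cup\{b\}$. By (i) it is extreme, so it generates $r'$.

Thus all neighbours of a complementary extreme ray are complementary. By (B2) at least one such ray exists, and the graph of the polytope $\{s\in\mathcal K\mid\sum_js_j=1\}$ is connected. Lemma 2.1 gives (2). □

Theorem 5.1 determines the topology of the tangent cone. Let $\mathcal I_g=\emptyset$, fix a partition $\pi$, and let $D_\pi$ consist of the $|\beta|$ columns of $D$ whose coordinates are not set to zero in the definition of $\mathcal K_\pi$. Define

$$
Q:=\Big\{q\in\mathbb R^\beta_+\ \Big|\ D_\pi q=0,\ \sum_iq_i=1\Big\},\qquad \mathcal R(Q):=\{t\in\mathbb R^\beta\mid(|t_i|)_{i\in\beta}\in Q\}.
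$$

By the rank property above, $Q$ is a simple polytope of dimension $|\beta|-k-1$. Each equation $q_i=0$ either misses $Q$ or defines a facet, and these facets are distinct. Let $m_Q$ be their number.

The set $\mathcal R(Q)$ consists of $2^{|\beta|-m_Q}$ disjoint copies of the *real moment-angle manifold* of $Q$, which is obtained by reflecting $Q$ in its facets [14]. By a theorem of Ustinovskii [17], the rational Betti numbers of this manifold sum to at least $2^{m_Q-\dim Q}$.

**Corollary 5.2** *Let $\mathcal I_g=\emptyset$, let (B2) and GCQ hold, and let $k=\dim\mathcal U$. Then $\mathcal T$ is homeomorphic to the product of a linear space and the cone over $\mathcal R(Q)$. The rational Betti numbers of $\mathcal R(Q)$ sum to at least $2^{k+1}$. In particular, $\mathcal T$ is a topological manifold only if MPEC-LICQ holds.*

**Proof.** The cone $\mathcal T=\mathcal T^{lin}_{\rm MPEC}$ is linearly isomorphic to the product of $\mathcal E\cap\ker\sigma$ and the cone over

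$$
\Sigma:=\Big\{s\in\bigcup_\pi\mathcal K_\pi\ \Big|\ \sum_js_j=1\Big\}.
$$

Both $\Sigma$ and $\mathcal R(Q)$ are polytopal complexes. By Theorem 5.1, a face of either is specified by a nonempty pattern in $\mathcal S_\pi$ and a binary choice for each index in that pattern. The choice is between $G_i$ and $H_i$ in the first case, and between the signs of $t_i$ in the second. The face posets are thus isomorphic, and so are the barycentric subdivisions.

The Betti numbers sum to at least $2^{|\beta|-m_Q}\,2^{m_Q-\dim Q}=2^{k+1}$. The local homology of $\mathcal T$ at the origin is the reduced homology of $\Sigma$, shifted in degree. For $k\ge1$ it has total rank at least three, which is impossible in a manifold. □

**Example 5.3** Every simple polytope occurs. Using suitably scaled slacks of its $l$ facets as coordinates, write it as $Q=\{q\ge0\mid \hat Dq=0,\ \sum_iq_i=1\}$ with $\hat D$ of full row rank. Consider

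$$
\hat D(y+w)=0,\qquad y\ge0,\quad w\ge0,\quad y^Tw=0
$$

at the origin. Simplicity gives (B2), and all branches have the same patterns, so GCQ holds. MPEC-LICQ fails unless $Q$ is a simplex.

A nonzero dependency has $u^G=u^H=-\hat D^Tu^h\ne0$. This vector is orthogonal to a strictly positive point of $Q$, so $u^G_i=u^H_i<0$ for some $i$. Hence there is no nonzero abnormal multiplier in the sense of M-stationarity, which is the condition NNAMCQ of [19]. It follows that C-MFCQ cannot be replaced by NNAMCQ in Theorem 3.4.

## 6 Conclusion

For an MPEC, GCQ restricts the linear dependencies among the active gradients: they must be spanned by dependencies that are concordant on the nonsingular degenerate pairs. Under the hypotheses of Theorem 3.4, Theorem 4.1(b) and Corollary 4.3, classical rank conditions are necessary for GCQ. If they fail there, some objective has a local minimizer at $z^*$ that is not strongly stationary. Under (B2) and without active ordinary inequalities, GCQ improves on MPEC-LICQ only at points where the tangent cone is not a manifold.
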